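\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{clm}{Claim}

\begin{document}
\title{Route Distribution Incentives: Nash Equilibria on Every Graph and Subexponential Rewards on the Line and the Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the route distribution game of Khoury, Abdallah, Krause and Crichigno, in which integer rewards cascade from a destination, on a fixed schedule and with observed actions. They constructed a spanning Nash equilibrium on the ring of depth $K$ for one initial reward, of order $(K-2)!$. We first prove that a pure Nash equilibrium exists on every connected graph and for every initial reward, and that a spanning one exists exactly when the reward is at least the depth. These equilibria use threats that need not be credible. We then show that on the line and the ring, subgame perfection requires only a subexponential reward. Let $\lambda=\sqrt{2\ln K}$. For pure strategies on the line we determine the minimum reward exactly, and its logarithm is $(1+o(1))\lambda e^{\lambda}$. If players may randomize, the logarithm of the minimum is $(1+o(1))e^{\lambda}$ on both the line and the ring, and randomizing off the path of play suffices. All our constructions use history-dependent strategies.
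\end{abstract}

\section{Introduction}
A prefix advertised through the Border Gateway Protocol (BGP) is reachable only if other domains store a route to it and pass that route on. Those domains bear the cost, while the advertiser enjoys the benefit. Khoury, Abdallah, Krause and Crichigno~\cite{kakc} proposed to align the two through payments between neighbors. They asked when the resulting game has an equilibrium, and how much the advertiser has to promise so that every node gets a route in equilibrium.

\paragraph{The Distribution Model}
A destination $d$ promises its neighbors a reward $r_d$ for each node that obtains a route through them. Each neighbor offers a smaller integer reward to the nodes one hop further away and keeps the difference, and these nodes do likewise. Every node accepts its highest offer. The outcome is a tree rooted at $d$, and we call it \emph{spanning} if it contains all nodes. The \emph{depth} $K$ of the network is the largest distance from $d$.

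The analysis in~\cite{kakc} covers lines, trees and rings. It is built around the function given by $f(0)=0$, $f(1)=1$, $f(2)=2$ and
\begin{equation}\label{eq:f}
f(j+1)=jf(j)-(j-1)f(j-1)\qquad(j\ge2).
\end{equation}
For $j\ge2$ we have $f(j)=1+\sum_{i=0}^{j-2}i!$, so $(j-2)!\le f(j)\le3(j-2)!$. The main existence result~\cite[Theorem 3]{kakc} is that the ring of depth $K>2$ has a spanning Nash equilibrium when $r_d=f(K)$. The same value is given there as the minimum incentive on the line and on the ring. General networks are left open, and the rapid growth of $f$ is singled out as a possible obstacle to using the model.

\paragraph{Our Results}
We work in the same multi-stage game, with the same utilities and strategy spaces. Throughout, $\lambda=\sqrt{2\ln K}$.
\begin{enumerate}
\item On every connected graph and for every $r_d$ there is a pure Nash equilibrium that gives a route to all nodes within distance $r_d$ of $d$. No outcome reaches further. The minimum incentive for a spanning Nash equilibrium is therefore exactly $K$ (Theorem~\ref{thm:nash}). This equilibrium need not be subgame perfect.
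\item On the line we determine all trees that arise in pure subgame-perfect equilibria. The minimum incentive for a spanning one is a number $a_K$ given by an explicit recurrence (Theorem~\ref{thm:line}), and $\ln a_K\sim\lambda e^{\lambda}$ (Theorem~\ref{thm:growth}).
\item On the ring with $K\ge3$ there is a spanning subgame-perfect equilibrium for every $r_d$ in an interval that starts at $a_K$ and contains $f(K)$. Players may randomize in it, but only off the path of play (Theorem~\ref{thm:ring}).
\item When players may randomize, the minimum incentive for a spanning subgame-perfect equilibrium is $\exp((1+o(1))e^{\lambda})$, on the line and on the ring (Theorem~\ref{thm:growth}).
\end{enumerate}
For comparison, $\ln f(K)\sim K\ln K$, whereas $\lambda e^{\lambda}=K^{o(1)}$. At depth ten, $f(10)=46235$ and $a_{10}=143$.

These results also correct the minimality statements in~\cite[Lemma 1 and Corollary 1]{kakc}. The value $f(K)$ is the threshold of one particular equilibrium on the line, in which an indifferent player always makes the larger offer. For $K\ge5$ it is not the minimum over all equilibria, even subgame-perfect ones.

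\paragraph{Related work}
The closest work is~\cite{kakc}, from which we take the game, the function $f$, and the idea of letting one branch of the ring stop one node short; see also the book~\cite{book}. We know of no later improvement of its equilibrium results. The game descends from the query incentive networks of Kleinberg and Raghavan~\cite{kr}. In that probabilistic model, Arcaute et al.~\cite{arcaute} showed that a chain requires a factorial reward. Cebrian et al.~\cite{cebrian} and Chen et al.~\cite{chen} lower the cost of queries by changing the payment scheme. We leave the scheme as it is and optimize over its equilibria.

Our method comes from repeated games. Supporting a path by the worst available equilibrium continuation is due to Abreu~\cite{abreu} and, for finite horizons, to Beno\^{\i}t and Krishna~\cite{bk}. Our recursion on sets of continuation values is in the style of Abreu, Pearce and Stacchetti~\cite{aps}. Van Damme, Selten and Winter~\cite{dsw} showed, for bargaining, that a smallest money unit can create many subgame-perfect outcomes. Integer rewards have a similar effect here.

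\section{The General Game}\label{sec:game}
We recall the fixed-schedule game of~\cite[Section 2.1]{kakc}. The network is a finite connected graph, and all nodes other than $d$ are players. The \emph{stage} $l(i)$ of player $i$ is her distance from $d$. Her \emph{parents} are her neighbors at stage $l(i)-1$, and her \emph{children} are her neighbors at stage $l(i)+1$.

\paragraph{Assumptions}
Rewards are integers, $r_d\ge1$, and holding a route costs one unit. An offer of $0$ means no offer. A player with a positive offer accepts her highest one, breaking ties by a fixed but arbitrary order on her parents.

\paragraph{Strategy Space:}
Let $\rho_i$ be the highest offer that $i$ receives. We call it her \emph{reward}; at stage $1$ it equals $r_d$. If $\rho_i\ge1$, she offers each child $j$ an amount $r_{ij}\in\{0,\dots,\rho_i-1\}$. If $\rho_i=0$, she has no route and offers nothing.

\paragraph{Utility:}
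The \emph{reach} $n_i$ of $i$ is the number of players whose route contains $i$, herself included. A player without a route has reach and utility $0$. A player with a route has utility $\rho_i-1+\Pi_i$, where
\[
\Pi_i=\sum_{j\text{ accepts the offer of }i}(\rho_i-r_{ij})\,n_j
\]
is her \emph{profit}. Since $\rho_i$ is fixed before she moves, she simply maximizes expected profit.

\subsection{The Multi-Stage Game}
The stages are played in order. The players of one stage move simultaneously, after observing all earlier offers. We write $\Gamma(r_d)$ for the game with initial reward $r_d$. A pure strategy assigns an action to each history, and a behavior strategy assigns a distribution over actions. A \emph{subgame-perfect equilibrium} (SPE) is a profile of behavior strategies that is a Nash equilibrium of every subgame. It has \emph{deterministic play} if nobody randomizes on the path of play.

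We use three standard facts about finite games with observed actions~\cite{ft}. Every subgame has an SPE. It has a pure SPE if only one player moves at each stage. Finally, if we choose an SPE after each first-stage action profile, and a Nash equilibrium of the resulting first-stage game, we obtain an SPE, and every SPE has this form.

The \emph{line} of depth $K$ has one player at each stage. The \emph{ring} of depth $K$ is the cycle on $2K$ nodes, including $d$. It has a left and a right player at each of the stages $1,\dots,K-1$, and the two branches compete for one last player at stage $K$. On both graphs the \emph{height} of a stage-$k$ player is $K-k+1$. Her reach is at most her height.

\section{Equilibria on General Graphs, the Line Graph, and the Ring Graph}
We begin with Nash equilibria, for which the network may be arbitrary.

\begin{theorem}\label{thm:nash}
For every connected graph, all tie-breaking orders and every $r_d\ge1$, the game $\Gamma(r_d)$ has a pure Nash equilibrium in which exactly the players within distance $r_d$ of $d$ have a route. It can be computed in polynomial time. In particular, a spanning Nash equilibrium exists if and only if $r_d\ge K$.
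\end{theorem}

The proof is in Appendix~\ref{app:nash}. Distribution stops after any deviation, so a deviator earns only from her own children. The task is then to choose offers that reach every node and still leave each player as much as she could earn in that way. We arrange that a child is paid more than the competitive price only if her subtree is large enough to cover the difference.

Claim 1 of~\cite{kakc} asserts that the ring of depth $3$ has no pure equilibrium for $r_d>5$. Its proof assumes optimal play after every history, so it excludes pure SPE and does not conflict with Theorem~\ref{thm:nash}. In the rest of the paper we require subgame perfection.

\subsection{Credible punishments: the line}
On the line, a player with reward $3$ and at least two players below her earns $2$ whether she offers $1$ or $2$. She can therefore let her choice depend on the history, and this disciplines the players above her. For example, take $K=5$ and $r_d=8$, and let the offers be $5,3,2,1$. The first player earns $12$. Offers of $1,2,3,4$ would earn her $7,12,10,12$, provided that the second player answers $3$ with $1$. So she does not deviate, although $8<f(5)=11$.

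To follow this effect to greater depths we use two sequences. It will turn out that $a_j$ is the least reward at which reach $j$ is possible, and $b_j$ is the least reward at which reach at least $j$ is unavoidable. Put $a_0=b_0=0$ and $b_1=1$, and for $j\ge0$ let
\begin{align}
a_{j+1}&=\min\{r\in\mathbb Z:\ r>a_j,\ \ j(r-a_j)\ge k(r-b_k)\text{ for all }1\le k<j\},\label{eq:a}\\
b_{j+2}&=(j+1)b_{j+1}-ja_j+1.\label{eq:b}
\end{align}
The first values are as follows.
\begin{center}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{c|rrrrrrrrrr}
$j$&1&2&3&4&5&6&7&8&9&10\\\hline
$a_j$&1&2&3&5&8&14&24&44&79&143\\
$f(j)$&1&2&3&5&11&35&155&875&5915&46235\\
$b_j$&1&2&4&9&28&121&687&4726&37641&338418
\end{tabular}
\end{center}
The sequence $(b_j)$ increases, by part (i) below. For integers $r\ge0$ define
\[
\mu(r)=\max\{k:b_k\le r\},\qquad
v(r)=\max_{k\ge0}k(r-b_k)=\max_{0\le y\le r}(r-y)\mu(y).
\]

\begin{lemma}\label{lem:seq}
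\begin{itemize}
\item[(i)] For $j\ge1$, $a_j\le f(j)\le b_j<b_{j+1}$ and $(j-1)!/2\le b_j\le2(j-1)!$. For $j\ge3$, $f(j)<b_j$.
\item[(ii)] If $j\ge0$ and $a_{j+1}\le r<b_{j+2}$, then $j(r-a_j)\ge v(r)$.
\item[(iii)] If $j\ge2$ and $r=f(j+1)$, then $j(r-f(j))=(j-1)(r-f(j-1))\ge v(r)$.
\item[(iv)] For $r\ge1$, $\mu(r)-5\le v(r)/r\le\mu(r)$.
\item[(v)] For $j\ge10$, $a_j\le4^{j-6}$.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:seq}.

\begin{theorem}\label{thm:line}
On the line of depth $K$, the game $\Gamma(r_d)$ has a spanning pure SPE if and only if $r_d\ge a_K$. For $j<K$, it has a pure SPE in which exactly $j$ players have a route if and only if $a_j\le r_d<b_{j+1}$.
\end{theorem}
\begin{proof}
We also allow the reward $0$, which is the only reward that gives reach $0$, and use induction on $K$. The case $K=1$ is immediate. Assume the statement for $K$. By Lemma~\ref{lem:seq}(i), the least reach of the first player over all pure SPE with reward $y$ is then $\min(K,\mu(y))$.

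Now take $K+1$ players, a reward $r\ge1$ and $0\le j\le K$. Continuations after different offers can be chosen independently. Hence reach $j+1$ occurs in a pure SPE if and only if some offer $x<r$ has a continuation of reach $j$ and satisfies
\[
j(r-x)\ge\max_{0\le y<r}(r-y)\min(K,\mu(y))=\max_{0\le k\le K}k(r-b_k).
\]
The smallest offer with such a continuation is $a_j$. The condition is therefore that $r>a_j$ and $j(r-a_j)\ge k(r-b_k)$ for $1\le k\le K$.

The inequalities with $k<j$, together with $r>a_j$, say that $r\ge a_{j+1}$. The one with $k=j$ holds because $a_j\le b_j$. If $j=K$ there are no others. If $j<K$, the one with $k=j+1$ says that $r<b_{j+2}$, and this makes the right-hand sides of the remaining ones negative.\qed
\end{proof}

\subsection{Competition: the ring}
If $K\ge3$ and $r_d\ge K+3$, the ring has a subgame in which both players of height $3$ have the same reward, larger than $5$. This subgame has no pure SPE~\cite[Claim 1]{kakc}, so some randomization is unavoidable. We will not need to solve such subgames. We build punishments that stop before the last player, and whenever none is available we assume that the deviator wins her whole branch.

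We define sets $E_m$ of pairs $(r,w)$, which are to be read as ``a player of height $m$ and reward $r$ can be given expected reach $w$''. Let $E_1=\{(0,0)\}$. Given $E_m$, put
\[
P_m(y)=\min\bigl(\{m\}\cup\{w:(y,w)\in E_m\}\bigr),\qquad
V_m(r)=\max_{0\le y<r}(r-y)P_m(y).
\]
The set $E_{m+1}$ consists of $(0,0)$ and of all pairs $(r,w)$, $r\ge1$, that have a \emph{witness}. A witness is a distribution $\sigma$ on $\{0,\dots,r-1\}$, together with a number $w_x$ for each $x$ in its support, such that
\begin{itemize}
\item $(x,w_x)\in E_m$ for each such $x$, and $w=1+\sum_x\sigma(x)w_x$;
\item the products $(r-x)w_x$ are all equal, and are at least $V_m(r)$.
\end{itemize}
By induction, $\{w:(y,w)\in E_m\}$ is a compact, possibly empty, subset of $[0,m-1]$. So the minimum defining $P_m$ exists.

\begin{lemma}\label{lem:path}
Let $K\ge2$, and let $1=x_1<\dots<x_K=r_d$ be integers with
\begin{equation}\label{eq:left}
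m(x_{m+1}-x_m)\ge V_m(x_{m+1})\qquad(1\le m<K).
\end{equation}
Then on the line of depth $K$, $\Gamma(r_d)$ has a spanning SPE with deterministic play. The same holds on the ring if there are also integers $0=x'_1<\dots<x'_K=r_d$ with
\begin{equation}\label{eq:right}
(m-1)(x'_{m+1}-x'_m)\ge V_m(x'_{m+1})\qquad(1\le m<K).
\end{equation}
On the path of play, the left and right players of height $m+1$ offer $x_m$ and $x'_m$.
\end{lemma}

\begin{lemma}\label{lem:E}
\begin{itemize}
\item[(i)] If $0\le j\le m-1$ and $a_j\le r<b_{j+1}$, then $(r,j)\in E_m$. Moreover, $P_m\le\mu$ and $V_m\le v$.
\item[(ii)] If $2\le j\le m-2$, then $(f(j+1),w)\in E_m$ for every real $w\in[j,j+1]$.
\end{itemize}
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:path}.

\begin{theorem}\label{thm:ring}
On the ring of depth $K\ge3$, the game $\Gamma(r_d)$ has a spanning SPE with deterministic play whenever $a_K\le r_d<b_K$. This range contains $f(K)$.
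\end{theorem}
\begin{proof}
Take $x_m=a_m$ and $x'_m=a_{m-1}$ for $m<K$, and $x_K=x'_K=r_d$. Since $V_m\le v$, Lemma~\ref{lem:seq}(ii) with $j=m$ gives (\ref{eq:left}), and with $j=m-1$ it gives (\ref{eq:right}). Now apply Lemma~\ref{lem:path}. The last assertion is part of Lemma~\ref{lem:seq}(i).\qed
\end{proof}

\subsection{Growth of Incentives}
The growth rate is governed by the strength of the punishments. In a pure SPE on a long line, reach at reward $r$ can be held down to $\mu(r)$. Lemma~\ref{lem:E}(ii) supplies fractional reaches, which make the punishments slightly harsher. To measure them, define for $\varepsilon\in[-1,1]$ and $r\ge1$ the increasing function
\[
\gamma_\varepsilon(r)=\frac{t}{\ln t+\varepsilon},\qquad\text{where }t=e^3+\ln r.
\]

\begin{lemma}\label{lem:punish}
For each $\varepsilon\in(0,1]$ there is a constant $C$ with the following properties.
\begin{itemize}
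\item[(i)] In every SPE on a line or ring, at every history at which a player of height $m\ge2$ moves with reward $r\ge1$, her expected profit is at least $r\,(\gamma_\varepsilon(r)-C-r4^{2-m})$.
\item[(ii)] For all $m,r\ge1$, $P_m(r)\le\gamma_{-\varepsilon}(r)+C+r4^{-m}$.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:punish}. The two bounds are close enough to determine the leading constant in the logarithm of the minimum incentive.

\begin{theorem}\label{thm:growth}
Let $K\to\infty$ and $\lambda=\sqrt{2\ln K}$.
\begin{itemize}
\item[(i)] The minimum incentive $a_K$ for a spanning pure SPE on the line satisfies $\ln a_K=(1+o(1))\lambda e^{\lambda}$.
\item[(ii)] If an SPE of $\Gamma(r_d)$ on the line or ring of depth $K$ is spanning with positive probability, then $\ln r_d\ge(1-o(1))e^{\lambda}$.
\item[(iii)] There are integers $z_K\le a_K$ with $\ln z_K=(1+o(1))e^{\lambda}$ such that, for $K\ge10$, the game $\Gamma(z_K)$ has a spanning SPE with deterministic play on both the line and the ring of depth $K$.
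\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:growth}. On these two graphs, then, credible global distribution needs a reward that is larger than every polynomial in $K$, but smaller than $\exp(K^{c})$ for every $c>0$.

\section{Discussion}
The cost of global reachability depends strongly on which equilibrium is played. On the line it is $K$ if arbitrary threats are allowed, subexponential if they must be credible, and factorial if indifferent players always make the larger offer. Our theorems describe the equilibria that are best for the advertiser. They rely on observed histories, which the game provides but which the strategies of~\cite{kakc} do not need. The subgame-perfect constructions also rely on the exact indifferences that integer rewards create. We make no claim that protocol dynamics would select these equilibria.

Theorem~\ref{thm:nash} has no subgame-perfect analogue in terms of depth alone. Attach $\ell$ leaves to the second player of the line of depth $4$. In any SPE with $r_d\ge3$, the first player earns $(r_d-2)(\ell+2)$ by offering $2$. A spanning outcome requires an offer of at least $3$, which earns at most $(r_d-3)(\ell+3)$, and so it requires $r_d\ge\ell+5$. We leave open which graphs have a spanning SPE for some reward, and how large that reward must be in terms of the number of players.

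\appendix
\section{Proof of Theorem~\ref{thm:nash}}\label{app:nash}
\begin{proof}
Rewards fall by at least one at each hop, so no player beyond stage $r_d$ has a route in any outcome. We may delete those players and assume $r_d\ge K$.

Call $j$ an \emph{ancestor} of $q$ if $q$ is reached from $j$ by zero or more steps from parent to child. An assignment of rewards $\rho_j$ to the players of stage $k$ is \emph{covering} if every player $q$ with $l(q)\ge k$ has an ancestor $j$ at stage $k$ with
\begin{equation}\label{eq:cover}
\rho_j\ge l(q)-k+1.
\end{equation}
Taking $q=j$ shows that covering rewards are positive. The rewards $r_d$ at stage $1$ are covering.

\smallskip\noindent\textbf{The planned offers.}
Suppose that covering rewards have been fixed at stage $k<K$. For each $j$ at stage $k+1$, let $\pi(j)$ be her parent with the largest reward, with ties broken by the order of $j$. By covering, $\rho_{\pi(j)}\ge2$. Every other parent $i$ will offer $j$ the maximum amount $\rho_i-1$. Let $p_j$ be the least positive offer with which $\pi(j)$ wins $j$ against these offers. By the choice of $\pi(j)$, we have $p_j\le\rho_{\pi(j)}-1$.

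The assignment $\rho_j=\rho_{\pi(j)}-1$ is covering at stage $k+1$. Indeed, let $l(q)\ge k+1$, and let $i$ be a stage-$k$ ancestor of $q$ with $\rho_i\ge l(q)-k+1$. The next player $j$ on a path from $i$ to $q$ has $\rho_{\pi(j)}-1\ge l(q)-k$. We may therefore choose a coordinatewise minimal covering assignment subject to
\[
p_j\le\rho_j\le\rho_{\pi(j)}-1.
\]
Let $\pi(j)$ offer $\rho_j$ to $j$. Such an assignment is found in polynomial time by starting from the upper bounds and lowering each coordinate in turn as far as possible. Under these offers every $j$ accepts the offer of $\pi(j)$, so the outcome is spanning.

\smallskip\noindent\textbf{Children paid more than $p_j$.}
We show that in this outcome
\begin{equation}\label{eq:key}
\rho_j>p_j\quad\Longrightarrow\quad n_j\ge\rho_j.
\end{equation}
Let $k=l(j)$. By minimality, lowering $\rho_j$ by one destroys covering. So there is a player $q$ for whom $j$ is the only stage-$k$ ancestor satisfying (\ref{eq:cover}), and $j$ satisfies it with equality. Player $q$ has a route, and rewards strictly decrease along it. The stage-$k$ player on that route therefore satisfies (\ref{eq:cover}), and must be $j$. The part of the route from $j$ to $q$ contains $l(q)-k+1=\rho_j$ players, which proves (\ref{eq:key}).

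\smallskip\noindent\textbf{The equilibrium.}
Each player makes her planned offers if all offers at earlier stages were as planned, and otherwise offers nothing. Suppose that $i$ alone changes her action. The other players of her stage still make their planned offers, and every child she wins has reach $1$. She cannot win a child $j$ with $\pi(j)\ne i$, since even her maximum offer loses. From a child with $\pi(j)=i$ she earns at most $\rho_i-p_j$.

Under the plan she earns $(\rho_i-\rho_j)n_j$ from that child. If $\rho_j=p_j$, this is at least $\rho_i-p_j$. Otherwise, (\ref{eq:key}) and the inequality $xy\ge x+y-1$ for $x,y\ge1$ give
\[
(\rho_i-\rho_j)n_j\ge(\rho_i-\rho_j)\rho_j\ge\rho_i-1\ge\rho_i-p_j.
\]
Summing over her children shows that the deviation is not profitable.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:seq}}\label{app:seq}
\begin{proof}
By (\ref{eq:f}), $i(r-f(i))-(i-1)(r-f(i-1))=r-f(i+1)$ for $i\ge2$. Hence for $j\ge2$ and $r=f(j+1)$,
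\begin{equation}\label{eq:fmax}
j(r-f(j))=(j-1)(r-f(j-1))\ge k(r-f(k))\qquad(1\le k\le j).
\end{equation}

(i) For $j=1,2$ we have $a_j=f(j)=b_j$. Let $j\ge2$, and assume $a_k\le f(k)\le b_k$ for $k\le j$. By (\ref{eq:fmax}), the value $r=f(j+1)$ satisfies the conditions in (\ref{eq:a}), so $a_{j+1}\le f(j+1)$. Also,
\begin{align*}
b_{j+1}-f(j+1)&=j(b_j-f(j))+(j-1)(f(j-1)-a_{j-1})+1\\
&\ge j(b_j-f(j))+1.
\end{align*}
This completes the induction, and it shows that $b_j-f(j)\ge(j-1)!/2$ for $j\ge3$. Next, $b_{j+1}-b_j=(j-1)(b_j-a_{j-1})+1>0$. Finally, $b_2=2$ and $b_{j+1}\le jb_j$ for $j\ge2$, so $b_j\le2(j-1)!$.

(ii) We need $j(r-a_j)\ge k(r-b_k)$ for all $k\ge0$. For $k<j$ this follows from $r\ge a_{j+1}$, and for $k=j$ from $a_j\le b_j$. For $k=j+1$ it is equivalent to $r<b_{j+2}$. For larger $k$ the right-hand side is negative.

(iii) For $k\le j$, use (\ref{eq:fmax}) and $f(k)\le b_k$. For $k>j$ we have $b_k\ge r$.

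(iv) The upper bound is immediate, as is the lower bound when $\mu(r)=1$. If $k=\mu(r)\ge2$, then $b_{k-1}/r\le b_{k-1}/b_k\le4/(k-1)$ by (i). Thus $v(r)/r\ge(k-1)(1-b_{k-1}/r)\ge k-5$.

(v) For $j\ge10$ we have $4^{j-5}<\lfloor3j/4\rfloor!/2$. Indeed, this holds for $j=10,\dots,13$, and increasing $j$ by $4$ multiplies the left side by $256$ and the right side by at least $8\cdot9\cdot10$. By (i), the reward $r=4^{j-5}$ therefore has $\mu(r)\le3j/4$. If $a_j\le4^{j-6}$, then $j(r-a_j)\ge3jr/4\ge v(r)$, and so $a_{j+1}\le r$. The induction starts from $a_{10}=143\le4^4$.\qed
\end{proof}

\section{Proofs of Lemmas~\ref{lem:path} and~\ref{lem:E}}\label{app:path}
We first show that the pairs in $E_m$ can be realized on both branches at once.

\begin{clm}\label{clm:target}
Consider a subgame on the line or ring whose first movers have height $m\ge2$. Give some or all of them a target, where a player with reward $r$ may be given any target $w$ with $(r,w)\in E_m$. Then the subgame has an SPE in which the expected reach of each such player equals her target.
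\end{clm}
\begin{proof}
We have $V_1(r)=r-1$, so $E_2=\{(0,0),(1,1)\}$. These targets are met in every outcome. Assume the claim for $m\ge2$ and consider height $m+1$. Each first mover has one child, and she is that child's only parent. If nobody has a target, any SPE will do.

Otherwise, fix a witness $(\sigma,(w_x))$ for each player with a target and a positive reward. After each first-stage action profile, assign targets to the children as follows. If such a player has offered $x$ in the support of $\sigma$, her child gets target $w_x$. If she has offered $y$ outside the support and $P_m(y)<m$, her child gets target $P_m(y)$. All other children get no target. Continue with the SPE supplied by the induction hypothesis.

Consider a player with a witness and reward $r$. Whatever the other first mover does, an offer $x$ in the support earns her $(r-x)w_x$ in expectation. Any other offer $y$ earns at most $(r-y)P_m(y)\le V_m(r)$, because a child of height $m$ has reach at most $m$. So $\sigma$ is a best response to every action of the other mover, and it meets her target. A player with reward $0$ has one action and reach $0$. If there is a first mover without a target, let her play a best response. The result is an SPE.\qed
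\end{proof}

\begin{proof}[of Lemma~\ref{lem:path}]
We treat the ring; for the line, omit the right branch. We show by induction on $m\ge1$ that the subgame at height $m+1$ with rewards $(x_{m+1},x'_{m+1})$ has an SPE with deterministic play and reaches $(m+1,m)$.

Let the two players offer $x_m$ and $x'_m$. If $m=1$, the left player wins the last player, since $x_1=1$ and $x'_1=0$. If $m\ge2$, continue with the SPE given by the induction hypothesis. In both cases the reaches are $(m+1,m)$, and the profits are the left-hand sides of (\ref{eq:left}) and (\ref{eq:right}).

Suppose that one player, with reward $r$, offers $y$ instead. If $m\ge2$ and $P_m(y)<m$, continue with an SPE from Claim~\ref{clm:target} in which her child has target $P_m(y)$. In all other cases, and after joint deviations, continue with any SPE. Her expected profit is at most $(r-y)P_m(y)\le V_m(r)$, so she does not gain. The case $m=K-1$ is the lemma.\qed
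\end{proof}

\begin{proof}[of Lemma~\ref{lem:E}]
(i) For each $m$, the first assertion implies the other two. Indeed, if $\mu(y)\le m-1$ it gives $(y,\mu(y))\in E_m$, and otherwise $P_m(y)\le m\le\mu(y)$. So $P_m\le\mu$, and hence $V_m\le v$.

The first assertion is trivial for $j=0$, and thus for $m=1$. Assume it for $m$, and let $0\le j\le m-1$ and $a_{j+1}\le r<b_{j+2}$. Then $(a_j,j)\in E_m$, and $j(r-a_j)\ge v(r)\ge V_m(r)$ by Lemma~\ref{lem:seq}(ii). The single offer $a_j$ is therefore a witness for $(r,j+1)\in E_{m+1}$.

(ii) By (i) and Lemma~\ref{lem:seq}(i), both $(f(j-1),j-1)$ and $(f(j),j)$ lie in $E_{m-1}$. By Lemma~\ref{lem:seq}(iii), every distribution on these two offers is a witness at reward $f(j+1)$. The resulting values of $w$ fill $[j,j+1]$.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:punish}}\label{app:punish}
\begin{clm}\label{clm:gamma}
For fixed $\varepsilon\in[-1,1]$, as $r\to\infty$,
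\[
\gamma_\varepsilon(r)-\max_{1\le y<r}\Bigl(1-\frac yr\Bigr)\gamma_\varepsilon(y)=1-\frac{\varepsilon+o(1)}{\ln\ln r},
\]
where $y$ ranges over the integers.
\end{clm}
\begin{proof}
Let $\phi(t)=t/L$ with $L=\ln t+\varepsilon$. Then $\phi'=(L-1)/L^2$ and $\phi''=(2-L)/(tL^3)$. So $\phi$ is positive, increasing and concave on $[e^3,\infty)$, and
\[
1/\phi'(t)=\ln t+1+\varepsilon+o(1),\qquad\phi(t)/\phi'(t)=(1+o(1))t.
\]
Put $t=e^3+\ln r$ and $s=\ln(r/y)$. We have to minimize $\Lambda(s)=\phi(t)-(1-e^{-s})\phi(t-s)$.

For $s>2\ln t$, concavity gives $\Lambda(s)\ge2\phi'(t)\ln t$. For $s\le2\ln t$, Taylor's theorem gives $\phi(t-s)=\phi(t)-s\phi'(t)+O(1/t)$. Uniformly in this range, therefore,
\[
\Lambda(s)=\phi'(t)\bigl(s+(1+o(1))te^{-s}+o(1)\bigr).
\]
Since $\min_s(s+ce^{-s})=1+\ln c$ for $c>0$, the expression in parentheses is at least $1+\ln t+o(1)$. This value is attained at $y=\lceil r/t\rceil$, where $s=\ln t+o(1)$. The minimum of $\Lambda$ is thus
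\[
\frac{\ln t+1+o(1)}{\ln t+1+\varepsilon+o(1)}=1-\frac{\varepsilon+o(1)}{\ln t},
\]
and $\ln t\sim\ln\ln r$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:punish}]
Both parts use the inequality $(1-y/r)y\le r/4$, and both remain true if $C$ is increased.

(i) Write $\gamma=\gamma_\varepsilon$. By Claim~\ref{clm:gamma} there is an $r_0$ such that, for each $r\ge r_0$, some integer $1\le y<r$ satisfies $(1-y/r)\gamma(y)\ge\gamma(r)-1$. Choose $C\ge\max(1,\gamma(r_0))$ so that $\gamma(r)\le C+r$ for all $r\ge1$. Profits are nonnegative, so the bound holds if $m=2$ or $r<r_0$.

Let $m\ge3$ and $r\ge r_0$, and assume the bound at height $m-1$. Suppose that the player offers this $y$. Her child has no other parent, and so has reward $y$. If the child has reach $n$, the child's profit is at most $y(n-1)$. By induction, the child's expected reach is therefore at least $\gamma(y)-(C-1)-y4^{3-m}$, whatever is offered on the other branch. The player's equilibrium profit, divided by $r$, is consequently at least
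\[
\Bigl(1-\frac yr\Bigr)\bigl(\gamma(y)-(C-1)-y4^{3-m}\bigr)\ge\gamma(r)-C-r4^{2-m}.
\]

(ii) Write $\gamma=\gamma_{-\varepsilon}$ and $\delta(r)=\varepsilon/(2\ln\ln r)$. By Claim~\ref{clm:gamma} and the growth of $\gamma$, there is an $r_1$ such that all $r\ge r_1$ satisfy
\begin{equation}\label{eq:slack}
\max_{1\le y<r}\Bigl(1-\frac yr\Bigr)\gamma(y)\le\gamma(r)-1-\delta(r),\qquad
0<\frac6{\gamma(r)-2}\le\delta(r).
\end{equation}
Choose $C\ge3$ such that every integer $k>C$ satisfies $b_k\ge\max(r_1,k4^k)$. This is possible by Lemma~\ref{lem:seq}(i).

We use induction on $m$. Let $H=\gamma(r)+C+r4^{-m}$ and $k=\mu(r)$. If $k\le H$ we are done, because $P_m\le\mu$. So assume $k>H$. Then $k>C$, and hence $r\ge b_k\ge\max(r_1,k4^k)$. It follows that $k\le m-1$, since otherwise $H\ge r4^{-m}\ge k$. In particular, this case does not arise for $m=1$.

Put $w=H-1$, $j=\lfloor w\rfloor$ and $x=f(j+1)$. Then $2\le j\le k-2\le m-3$, so $(x,w)\in E_{m-1}$ by Lemma~\ref{lem:E}(ii). Also $x\le f(k-1)<b_k\le r$. From $f(k-1)\le3(k-3)!$, $r\ge(k-1)!/2$ and $k>\gamma(r)$ we get
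\[
\frac{xw}r\le\frac{3(k-3)!\,(k-1)}{(k-1)!/2}=\frac6{k-2}\le\delta(r).
\]
The induction hypothesis and (\ref{eq:slack}) now give
\begin{align*}
\frac{V_{m-1}(r)}r&\le\max_{1\le y<r}\Bigl(1-\frac yr\Bigr)\bigl(\gamma(y)+C+y4^{1-m}\bigr)\\
&\le H-1-\delta(r)\le\Bigl(1-\frac xr\Bigr)w.
\end{align*}
So the single offer $x$, with $w_x=w$, is a witness for $(r,H)\in E_m$. Hence $P_m(r)\le H$.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:growth}}\label{app:growth}
All three parts rest on one estimate.

\begin{clm}\label{clm:growth}
Fix $\theta\in\{0,1\}$ and $\eta\in\mathbb R$, and let
\[
g(t)=\frac t{\ln t-\theta(1+\ln\ln t)+\eta}.
\]
Fix a sufficiently large $M$. Let $1\le y_1<\dots<y_K$ be integers, which may depend on $K$, and put $t_m=\ln y_m$ and $q_m=m(1-y_m/y_{m+1})$.
\begin{itemize}
\item[(a)] If $q_m\ge g(t_{m+1})$ whenever $M\le m<K$ and $y_{m+1}\le4^m$, then $t_K\ge(e^{-\eta}-o(1))\lambda^\theta e^\lambda$.
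\item[(b)] If $q_m\le g(t_{m+1})$ and $y_{m+1}\le4^m$ whenever $M\le m<K$, then $t_K\le(e^{-\eta}+o(1))\lambda^\theta e^\lambda$.
\end{itemize}
\end{clm}
\begin{proof}
With $u=\ln t$, let $\Phi(t)=u^2/2-\theta u\ln u+\eta u$, so that $\Phi'=1/g$. Note that $t_m\ge\ln m$. Since $M$ is large, on $[\ln M,\infty)$ the functions $g$ and $\Phi$ are positive and increasing, and $g(t)/t$ is decreasing. Also $\Phi(m)\ge\ln(m+1)$ for $m\ge M$.

In case (a) we show by induction that $\Phi(t_m)\ge\ln(m/M)$ for $M\le m\le K$. This holds for $m=M$. If $y_{m+1}>4^m$, then $\Phi(t_{m+1})\ge\Phi(m)\ge\ln(m+1)$. Otherwise, as $t_{m+1}-t_m=-\ln(1-q_m/m)\ge q_m/m$,
\[
\Phi(t_{m+1})-\Phi(t_m)\ge\frac{t_{m+1}-t_m}{g(t_{m+1})}\ge\frac1m\ge\ln\frac{m+1}m.
\]
Thus $\Phi(t_K)\ge\ln K-O(1)$.

In case (b) we have $q_m/m\le g(m\ln4)/m=O(1/\ln m)$. Hence
\[
t_{m+1}-t_m\le\bigl(1+O(1/\ln m)\bigr)\frac{g(t_{m+1})}m=O(1),
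\]
and so $g(t_{m+1})/g(t_m)\le t_{m+1}/t_m=1+O(1/\ln m)$. It follows that
\[
\Phi(t_{m+1})-\Phi(t_m)\le\frac{t_{m+1}-t_m}{g(t_m)}\le\frac1m+O\Bigl(\frac1{m\ln m}\Bigr).
\]
Since $t_M\le M\ln4$, summation gives $\Phi(t_K)\le\ln K+O(\ln\ln K)=\ln K+o(\lambda)$.

Finally, for every fixed $c>0$, substitution gives
\[
\Phi(c\lambda^\theta e^\lambda)=\ln K+(\ln c+\eta)\lambda+O(\ln^2\lambda).
\]
As $\Phi$ is increasing, (a) follows by taking any $c<e^{-\eta}$, and (b) by taking any $c>e^{-\eta}$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:growth}]
In each part we fix $\varepsilon\in(0,1]$ and let it tend to $0$ at the end.

(i) Take $y_m=a_m$. By Lemma~\ref{lem:seq}(ii) and the minimality in (\ref{eq:a}),
\[
v(a_{m+1})\le m(a_{m+1}-a_m)\le v(a_{m+1}-1)+m\le v(a_{m+1})+m.
\]
Since $a_{m+1}>m$, Lemma~\ref{lem:seq}(iv) gives $q_m=k+O(1)$, where $k=\mu(a_{m+1})\to\infty$. Let $t=\ln a_{m+1}$. From $(k-1)!/2\le a_{m+1}<2\,k!$ and Stirling's formula we get $t=k\ln k-k+O(\ln k)$. Therefore
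\[
t/q_m=\ln k-1+o(1)=\ln t-\ln\ln t-1+o(1).
\]
Apply Claim~\ref{clm:growth} with $\theta=1$, taking $\eta=\varepsilon$ in (a) and $\eta=-\varepsilon$ in (b). The size condition in (b) holds by Lemma~\ref{lem:seq}(v).

(ii) Take a spanning play that has positive probability. Let $y_m$ be the reward of the player of height $m$ on the route of the last player, so that $1\le y_1<\dots<y_K=r_d$. The player of height $m+1$ chose the offer $y_m$ with positive probability. Her equilibrium profit at that history equals the expected profit of this offer, which is at most $m(y_{m+1}-y_m)$. If $y_{m+1}\le4^m$, Lemma~\ref{lem:punish}(i) therefore gives
\[
q_m\ge\gamma_\varepsilon(y_{m+1})-C-4\ge\frac{t_{m+1}}{\ln t_{m+1}+2\varepsilon}.
\]
The last inequality holds once $m$ exceeds a bound that depends only on $\varepsilon$. Apply Claim~\ref{clm:growth}(a) with $\theta=0$ and $\eta=2\varepsilon$.

(iii) Let $W_m=\max(V_m,V_{m+1})$, which is a nondecreasing function. Put $z_0=0$ and $z_1=1$. For $m\ge1$, let $z_{m+1}$ be the least integer $r>z_m$ with
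\begin{equation}\label{eq:z}
m(r-z_m)\ge W_m(r).
\end{equation}
If $z_m\le a_m$, then $r=a_{m+1}$ satisfies (\ref{eq:z}), by $W_m\le v$ and Lemma~\ref{lem:seq}(ii). So the sequence is well defined, and $z_m\le a_m$ for all $m$.

Let $K\ge10$. In Lemma~\ref{lem:path}, take $x_m=z_m$ and $x'_m=z_{m-1}$ for $m<K$, and $x_K=x'_K=z_K$. Condition (\ref{eq:left}) follows from (\ref{eq:z}). Condition (\ref{eq:right}) holds for $m=1$ because $V_1(1)=0$, and for $2\le m\le K-2$ because $W_{m-1}\ge V_m$. For $m=K-1$ we need
\[
(K-2)(r-z_{K-2})\ge V_{K-1}(r)
\]
at $r=z_K$, and by (\ref{eq:z}) we have it at $r=z_{K-1}$. Since $P_{K-1}\le\mu$, we have $V_{K-1}(r+1)\le V_{K-1}(r)+\mu(r)$. Moreover $z_K\le4^{K-6}\le(K-2)!/2\le b_{K-1}$, so $\mu(r)\le K-2$ for $r<z_K$. The inequality thus persists as $r$ increases to $z_K$, and Lemma~\ref{lem:path} gives the required equilibria.

It remains to estimate $z_K$. By minimality, $m(z_{m+1}-z_m)\le W_m(z_{m+1})+m$. By Lemma~\ref{lem:punish}(ii), $W_m(r)/r\le\gamma_{-\varepsilon}(r)+C+r4^{-m}$. Take $y_m=z_m$. For large $m$ we have $z_{m+1}\le4^m$, and so
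\[
q_m\le\gamma_{-\varepsilon}(z_{m+1})+C+2\le\frac{t_{m+1}}{\ln t_{m+1}-2\varepsilon}.
\]
Claim~\ref{clm:growth}(b), with $\theta=0$ and $\eta=-2\varepsilon$, gives $\ln z_K\le(1+o(1))e^\lambda$. The matching lower bound is part (ii).\qed
\end{proof}

\end{document}
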